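# The exact cost of leaving the Bregman class for divergence estimators built from finitely many spacings

Claude

*Autonomous unpublished manuscript*

***Abstract*—Jana and Basu showed that a single-integral divergence whose cross term is linear in the data density must be a Bregman divergence. Other divergences can still be minimized without a bandwidth if each term of the empirical criterion may use $m$ consecutive spacings, with $m$ fixed. We determine what this costs. For smooth additive criteria satisfying growth and moment conditions, the divergences reachable at some order are exactly those whose residual function is holomorphic and of polynomial growth in a half-plane. For each of them we give an explicit lower bound on the asymptotic covariance at the model, for regular models with piecewise monotone scores. The bound is the covariance of a Bregman estimator plus a term that vanishes identically only for Bregman divergences. It is attained for all large $m$, and for power divergences at every feasible $m$. For $m\ge2$ the usual $m$-spacings criterion has strictly larger cost whenever the cost is nonzero. For disparities, the optimal estimators attain the bound in every dimension, with no monotonicity condition.**

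***Index Terms*—Bregman divergence, Efficiency, Laguerre polynomials, Single-integral divergence, Spacings.**

## I. Introduction

Density-based minimum divergence estimation has long faced a choice between efficiency and simplicity. Beran (1977) showed that the minimum Hellinger distance estimator can be robust and fully efficient at once, and Lindsay (1994) explained the phenomenon for general disparities. In continuous models these methods use a kernel density estimate. This brings a bandwidth and, in higher dimensions, a bias (Tamura and Boos, 1986). The density power divergence of Basu et al. (1998) needs no smoothing, but gives up some efficiency.

Jana and Basu (2019) determined how far the second route goes. Consider a single-integral divergence
$$D(g,f)=\int A(g(x),f(x))\,dx \tag{1}$$
between a data density $g$ and a model density $f$. They proved, under mild conditions, that if the cross term of $A$ is linear in $g$, so that a sample mean estimates it, then $D$ is a Bregman divergence. Their Remark 1 asks about other ways of forming an empirical divergence without smoothing.

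Spacings provide one. The maximum spacing method of Cheng and Amin (1983) and Ranneby (1984) was extended to other disparities by Ghosh and Jammalamadaka (2001), who showed that within their class only the logarithm is fully efficient. Ekström (2001) and Ekström, Mirakhmedov and Jammalamadaka (2020) used spacings of higher order, the latter recovering efficiency as the order grows. Kuljus and Ranneby (2020) treat a nearest neighbour version. Each of these works starts from a prescribed form of statistic.

We start from the divergence and ask the following question.

> Given $D$, what is the smallest asymptotic variance with which it can be minimized, if each term of the criterion may be an arbitrary function of the model density and of $m$ consecutive spacings?

The case $m=0$ is the setting of Jana and Basu. Under the conditions stated below, the answer is governed by the series
$$\sum_{k\ge2}a_k^2\Big/\binom{m+k-2}{k-1},$$
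where the $a_k$ are Taylor coefficients measuring the departure of $D$ from the Bregman class. This bound and the criterion attaining it are our main result (Theorem 3). The optimal criterion is the difference of an $m$-spacings statistic and an $(m-1)$-spacings statistic. When $a_2\neq0$ and $m$ is large, it removes a quarter of the excess variance of the usual overlapping $m$-spacings estimator. To our knowledge both the bound and this estimator are new.

Several tools are borrowed. Laplace inversion was used to construct fixed-order nearest neighbour estimators of density functionals by Ryu et al. (2022), and the sufficiency part of Theorem 1 follows their idea. The exponential representation of spacings and its use in limit theorems are classical (Pyke, 1965; Holst, 1979). Our lower bound is in the spirit of Bhattacharyya (1946), adapted to overlapping windows. Cutting a multivariate sample space into blocks by an ordering goes back to Tukey (1947). For related work on tests, see Cressie (1979), who optimized over functions of a single $m$-spacing, and Guttorp and Lockhart (1989).

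## II. General form of bandwidth-free criteria

Throughout, the integrand $A(s,t)$ in (1) is continuously differentiable on $(0,\infty)^2$, nonnegative, and zero exactly when $s=t$. In particular $A_t(t,t)=0$. The letter $K$ denotes constants that may change from line to line.

Order $\mathbb R^d$ by a fixed Borel injection into $\mathbb R$. For $d=1$ take the usual order. For $d>1$ one may map each coordinate into $(0,1)$ and interleave the binary digits. An i.i.d. sample with ordered values $X_{(1)},\dots,X_{(n)}$ cuts the space into blocks $I_j=(X_{(j-1)},X_{(j)}]$. Indices are cyclic, so that $I_1$ is the union of the two ends. The spacings of a density $f$ are
$$Y_j(f)=n\int_{I_j}f(x)\,dx .$$
We consider empirical criteria
$$T_n(f)=\frac1n\sum_{i=1}^n h\big(f(X_{(i)});Y_{i+1}(f),\dots,Y_{i+m}(f)\big)+\int U(f(x))\,dx, \tag{2}$$
where $h$, $U$ and $m$ do not depend on $n$.

Let $E=(E_1,\dots,E_m)$ have independent standard exponential coordinates. For functions of $(t;y_1,\dots,y_m)$ write
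$$\partial_0=t\frac{\partial}{\partial t},\qquad \partial_j=y_j\frac{\partial}{\partial y_j},\qquad S_l=y_1+\dots+y_l,\qquad S=S_m .$$

**Definition 1.** Expression (2) is a *criterion of order $m$* if there are $p\ge0$ and a measurable function $\Gamma\ge1$ with the following properties.

1. $\mathbb E\,\Gamma(E)^2<\infty$, and $\Gamma(e^{v_1}y_1,\dots,e^{v_m}y_m)\le e^{p\max_j|v_j|}\,\Gamma(y)$ for all $v,y$.
2. The derivatives $\partial_0^j\partial_1^{\alpha_1}\cdots\partial_m^{\alpha_m}h$ with $j\ge0$ and $|\alpha|\le3$ are continuous. Apart from $h$ itself, they are bounded in absolute value by $K_j(1+t)^p\Gamma(y)$.
3. $U(t)=\int_0^tU'$, with $|\partial_0^jU'(t)|\le K_j(1+t)^p$ for all $j\ge0$.

The criterion is *pure* if $h$ does not depend on $t$ and $U$ is linear. Its *estimating function* is
$$\psi=(\partial_0+\partial_1+\dots+\partial_m)h .$$

**Definition 2.** We call $T_n$ a criterion *for $D$* if $T_n(f)-T_n(g)\to D(g,f)$ in probability under sampling from $g$, whenever $f$ and $g$ are bounded densities with a common support on which $\log(f/g)$ is bounded.

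*Remark 1.* For $m=0$, (2) has the form of the empirical measure of Jana and Basu. Pure criteria in which $h$ depends only on $S_m$ give the overlapping $m$-spacings estimators. Spacings of fixed order do not estimate $g$ consistently at any point. As for $m=0$, all the averaging is done by the outer sum.

## III. Bregman divergences and the residual function

Define the *residual function* of $D$ by
$$R(t,\rho)=-\rho^{-1}A_t(t\rho,t),\qquad t,\rho>0 .$$
Here $\rho$ stands for $g/f$, and $R(t,1)=0$. We also use the variable $z=1-1/\rho$. When $R$ is analytic at $\rho=1$, write
$$R(t,\rho)=w(t)z+\sum_{k\ge2}a_k(t)z^k. \tag{3}$$

The Bregman integrand $B(s)-B(t)-(s-t)B'(t)$ has $R=tB''(t)z$. Conversely, if $R=w(t)z$, then integrating $A_t$ from the diagonal gives the Bregman integrand with $B''=w/t$. In general we call the divergence with $B''=w/t$ the *tangent Bregman divergence* of $D$.

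For $m\ge1$ define the *cost of order $m$* by
$$\kappa_m(t)=\sum_{k\ge2}\frac{a_k(t)^2}{N_{m,k}},\qquad N_{m,k}=\binom{m+k-2}{k-1}. \tag{4}$$

For a disparity, $A(s,t)=t\,C(s/t-1)$, the function $R$ does not depend on $t$, and Lindsay's residual adjustment function is $\mathcal R(\delta)=(1+\delta)R(1+\delta)$. We use the standard normalization $w=\mathcal R'(0)=1$. The power divergences of Cressie and Read (1984) have
$$R(\rho)=\frac{\rho^\lambda-\rho^{-1}}{\lambda+1}, \tag{5}$$
read as $\rho^{-1}\log\rho$ when $\lambda=-1$.

Table I gives some values of (4). For disparities, the best efficiency at order $m$ will turn out to be $1/(1+\kappa_m)$.

TABLE I. COSTS OF SOME DIVERGENCES

| Divergence | $R$ | $\kappa_m$ |
|---|---|---|
| Bregman | $tB''(t)z$ | $0$ |
| Neyman ($\lambda=-2$) | $z-z^2$ | $1/m$ |
| Hellinger ($\lambda=-\frac12$) | $2(\sqrt{1-z}-1+z)$ | $\kappa_1=\frac{16}{\pi}-5$, $\kappa_2\approx0.0393$, $\kappa_5\approx0.0138$ |
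| Pearson ($\lambda=1$) | $z+\frac{z^2}{2(1-z)}$ | $\frac1{4(m-2)}$ for $m\ge3$, infinite for $m\le2$ |

## IV. Results

We begin with three lemmas. In them $m\ge1$; a criterion of order zero is also one of order one.

Let $L_k$ be the Laguerre polynomials. The products $L_\alpha(y)=\prod_jL_{\alpha_j}(y_j)$ form an orthonormal basis for the law of $E$. Extend each nonzero multi-index by zeros to a sequence on $\mathbb Z$, and call two multi-indices equivalent if one is a shift of the other. An equivalence class $\pi$ is a *pattern*. Its *degree* $|\pi|$ is the sum of the entries. Its *width* is the number of positions from the first nonzero entry to the last, inclusive. For a square integrable $\varphi=\sum c_\alpha L_\alpha$ put
$$c_\pi=\sum_{\alpha\in\pi}c_\alpha,\qquad \mathcal V(\varphi)=\sum_{|\pi|\ge2}c_\pi^2 .$$
Given an i.i.d. exponential sequence, write $E^i=(E_{i+1},\dots,E_{i+m})$.

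**Lemma 1.** *Let $\mathbb E\varphi(E)^2<\infty$.*

*(a) For $\rho>1/2$, we have $\mathbb E\varphi(E/\rho)=c_0+\sum_{k\ge1}b_kz^k$, where $b_k=\sum_{|\pi|=k}c_\pi$.*

*(b) $\sum_{i\in\mathbb Z}\operatorname{Cov}(\varphi(E^0),\varphi(E^i))=\sum_\pi c_\pi^2\le m\,\mathbb E\varphi(E)^2$.*

*(c) There are $N_{m,k}$ patterns of degree $k$.*

*(d) If $\varphi$ depends only on $S_l$, with $1\le l\le m$, then a pattern of degree $k$ and width $\omega$ has*
$$c_\pi=b_k\,(l-\omega+1)_+\Big/\binom{l+k-1}{k}.$$

*Proof.* The likelihood ratio of $E_1/\rho$ with respect to $E_1$ is $\rho e^{-(\rho-1)y}=\sum_kz^kL_k(y)$, by the Laguerre generating function. The series converges in $L^2$ for $|z|<1$. Taking products gives (a).

By orthonormality, the sum in (b) is the sum of $c_\alpha c_\beta$ over equivalent pairs. The inequality holds because a pattern has at most $m$ members.

Each pattern has exactly one member with $\alpha_1\ge1$, which gives (c).

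Finally, $\sum_{\alpha\in\mathbb N^l,\,|\alpha|=k}L_\alpha$ is the generalized Laguerre polynomial $L_k^{(l-1)}(S_l)$, and these polynomials are complete for the law of $S_l$. So in (d), $c_\alpha$ takes a common value on the $\binom{l+k-1}{k}$ indices of degree $k$ in $\mathbb N^l$, and vanishes outside $\mathbb N^l$. A pattern of width $\omega$ has $(l-\omega+1)_+$ members in $\mathbb N^l$. □

Next let $V_1,\dots,V_n$ be $n$ independent uniform points of the circle $\mathbb T=\mathbb R/\mathbb Z$, listed in cyclic order. Let $Y_j$ be $n$ times the length of the arc from $V_{j-1}$ to $V_j$. For a function $\Phi(v;y)$ define
$$W_n\Phi=\sum_{i=1}^n\Phi(V_i;Y_{i+1},\dots,Y_{i+m}),\qquad \|\Phi\|^2=\iint\Phi^2e^{-S/4}\,dy\,dv,$$
$$\mu(v)=\mathbb E\Phi(v;E),\qquad \nu(v)=\mathbb E\Big[\Phi(v;E)\sum_j(E_j-1)\Big],\qquad \bar\Phi=\int_{\mathbb T}\mu .$$

**Lemma 2.** *If $\|\Phi\|<\infty$ and $\|\Phi_n-\Phi\|\to0$, then $n^{-1/2}(W_n\Phi_n-n\bar\Phi_n)$ converges in law to a centred normal variable with variance*
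$$\operatorname{Var}\{\mu(V)-\nu(V)\}+\int_{\mathbb T}\mathcal V(\Phi(v;\cdot))\,dv, \tag{6}$$
*where $V$ is uniform on $\mathbb T$.*

*Proof.* Label the points so that $V_0=V_n$ is the first observation. Then $Y_j=E_j/\bar E$, where $E_1,\dots,E_n$ are i.i.d. exponential with sample mean $\bar E$. Each $V_i$ is uniform and independent of the spacings.

We first show that, for large $n$ and all $\Phi$,
$$\mathbb E(W_n\Phi-n\bar\Phi)^2\le Kn\|\Phi\|^2. \tag{7}$$
The density of $m$ consecutive spacings is
$$p_n(y)=\prod_{j=1}^m(1-j/n)\cdot(1-S/n)_+^{n-m-1}.$$
For large $n$ it satisfies $p_n\le e^{-S/2}$ and $|p_n-e^{-S}|\le Kn^{-1}(1+S)^2e^{-S/2}$. For the second bound, expand the logarithm when $S\le\sqrt n$ and use the first bound otherwise. Hence $|\mathbb EW_n\Phi-n\bar\Phi|\le K\|\Phi\|$.

Now delete the first observation, keeping the scale factor $n$. This removes $m+1$ terms of the sum. It creates $m$ new terms, in each of which two adjacent spacings are merged. The merged vectors have density at most $Se^{-S/2}$, so each of these $2m+1$ terms has second moment at most $K\|\Phi\|^2$. The Efron–Stein inequality (Efron and Stein, 1981) bounds $\operatorname{Var}W_n\Phi$ by $n$ times the mean square of this change. This proves (7).

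Expression (6) is continuous in $\|\cdot\|$ by Lemma 1(b). By (7) and density, it therefore suffices to treat a fixed smooth $\Phi$ with compact support in $\mathbb T\times(0,\infty)^m$.

Condition on $V_0$ and put $v_i=V_0+i/n$. Then
$$V_i-v_i=(n\bar E)^{-1}\sum_{j\le i}(E_j-\bar E),$$
which is $O_p(n^{-1/2})$ uniformly in $i$. Taylor's formula in $(v,\log y)$ gives
$$W_n\Phi=\sum_i\Big\{\Phi+(V_i-v_i)\Phi_v-\log\bar E\sum_{j=1}^m\partial_j\Phi\Big\}(v_i;E^i)+O_p(1).$$

The expectations of $\Phi_v$ and $\sum_j\partial_j\Phi$ are $\mu'$ and $\nu$, the latter by integration by parts. Replacing them by these expectations changes the sum by $O_p(1)$. For the last term this is immediate. For the middle term the error is $(n\bar E)^{-1}\sum_{i,j}d_{ij}\xi_i(E_j-1)$, where the $d_{ij}$ are bounded constants and $\xi_i$ is a bounded centred function of $E^i$. Only $O(n^2)$ terms contribute to the second moment of this double sum.

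Summation by parts gives
$$\sum_i\mu'(v_i)(V_i-v_i)=-\sum_j\{\mu(v_j)-\bar\Phi\}(E_j-1)+O_p(1).$$
Thus $W_n\Phi-n\bar\Phi=\sum_i\varphi_{v_i}(E^i)+O_p(1)$, where
$$\varphi_v(y)=\Phi(v;y)-\mu(v)-\Big\{\mu(v)-\bar\Phi+\int\nu\Big\}(y_1-1).$$
The coefficient of the unique pattern of degree one in $\varphi_v$ is $\mu(v)-\nu(v)-\int(\mu-\nu)$. The coefficients of higher degree are those of $\Phi(v;\cdot)$. Discard the at most $m$ terms that wrap around the circle. The central limit theorem for $m$-dependent arrays with bounded third moments, together with Lemma 1(b), gives (6). □

We apply this lemma as follows. If $X$ has density $g$, its distribution function in the chosen order sends $X$ to a uniform point of $\mathbb T$. This map is invertible off a null set and sends blocks to arcs, so functions of $x$ become functions of $v$.

For such a function $\phi$, let $[\phi]_j(v;y)$ be its average over the arc from $v+S_{j-1}/n$ to $v+S_j/n$, with $S_0=0$. For fixed $y$ and $1\le q<\infty$, continuity of translation gives
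$$\|[\phi]_j\|_{L^q(\mathbb T)}\le\|\phi\|_{L^q(\mathbb T)},\qquad [\phi]_j\to\phi\ \text{ in }L^q(\mathbb T),\qquad \int[\phi]_j\,dv=\int\phi\,dv. \tag{8}$$
Definition 1 gives $\int\Gamma^2e^{-S/4}dy<\infty$, which permits dominated convergence in $y$.

**Lemma 3.** *A criterion is a criterion for $D$ if and only if, after a linear function is added to $U$,*
$$\mathbb E\psi(t;E/\rho)+U'(t)/\rho=-R(t,\rho)\qquad\text{for all }t,\rho>0. \tag{9}$$

*Proof.* Let $f,g$ be as in Definition 2 and put $r=f/g$. The difference of the sums in $T_n(f)$ and $T_n(g)$ is $n^{-1}W_n\Phi_n$, where
$$\Phi_n=h(f;[r]_1y_1,\dots,[r]_my_m)-h(g;y).$$
Let $\Phi=h(f;ry)-h(g;y)$. By Definition 1, $|\Phi|\le K\Gamma$ and $|\Phi_n-\Phi|\le K\Gamma\sum_j|[r]_j-r|$. So (8) and Lemma 2 give $T_n(f)-T_n(g)\to\int\tilde A(g,f)$ in probability, where
$$\tilde A(s,t)=s\,\mathbb E\{h(t;tE/s)-h(s;E)\}+U(t)-U(s).$$
For pure criteria this argument does not need $f$ and $g$ to be bounded.

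Equation (9) says that $\tilde A_t=A_t$. Both integrands vanish on the diagonal, so (9) implies $\tilde A=A$.

Conversely, suppose that $\Delta=\tilde A-A$ integrates to zero for all admissible pairs. Given $s_1>t_1$ and $s_2<t_2$, there are two-step densities $g,f$ taking the values $(s_1,t_1)$ on one set and $(s_2,t_2)$ on another. Moving a small mass of $f$ between these sets gives $\Delta_t(s_1,t_1)=\Delta_t(s_2,t_2)$. Hence $\Delta_t$ is a constant, which a linear term in $U$ removes. □

A linear term in $U$ changes $T_n$ only by a constant, so we assume (9) from now on.

Call $F(t,\rho)$ *tempered* if it extends to a smooth function on $(0,\infty)\times\{\operatorname{Re}\rho>0\}$, holomorphic in $\rho$, such that for some $p$ and all $j\ge0$,
$$|\partial_0^jF(t,\rho)|\le K_j(1+t)^p\big(|\rho|+1/\operatorname{Re}\rho\big)^p .$$
Our first theorem identifies the divergences that can be reached at all.

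**Theorem 1.** *The divergence $D$ has a criterion of some finite order if and only if $R$ is tempered. If it has a criterion of order zero, it is a Bregman divergence.*

*Proof.* By (9),
$$-R(t,\rho)=\rho^m\int\psi(t;y)e^{-\rho S}dy+U'(t)/\rho .$$
With $c=\operatorname{Re}\rho>0$, the first term is bounded by
$$K(1+t)^p(|\rho|/c)^m\,\mathbb E\Gamma(E/c)\le K(1+t)^p(|\rho|/c)^m\max(c,1/c)^p .$$
The same holds after applying $\partial_0^j$, so $R$ is tempered. At order zero, $R$ is affine in $1/\rho$ and vanishes at $\rho=1$. Hence $R=w(t)z$ and $D$ is a Bregman divergence.

For the converse, let $F$ be tempered with exponent $p$. For integers $l>4p+14$ define
$$\mathcal B_lF(t;\sigma)=\frac{(l-1)!}{2\pi i}\int_{\operatorname{Re}\zeta=1}e^\zeta\zeta^{-l}F(t,\zeta/\sigma)\,d\zeta. \tag{10}$$
Then $\sigma^{l-1}\mathcal B_lF/(l-1)!$ is the Bromwich integral of $\rho^{-l}F$, which is $O(|\rho|^{-2})$ on each half-plane $\operatorname{Re}\rho\ge c>0$. Laplace inversion gives
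$$\mathbb E\,\mathcal B_lF\big(t;(E_1+\dots+E_l)/\rho\big)=F(t,\rho). \tag{11}$$

By Cauchy's estimate, the operator $\rho\,\partial/\partial\rho$ raises the exponent in $\rho$ by at most two. Hence $\phi=\mathcal B_lF$ and its logarithmic derivatives, of any order in $t$ and of order at most three in $\sigma$, are $O\{(1+t)^p(\sigma+1/\sigma)^{p+6}\}$. Put
$$\mathcal I\phi(t;\sigma)=\int_1^\sigma\phi(t\tau/\sigma;\tau)\,\frac{d\tau}\tau .$$
Then
$$\partial_0\mathcal I\phi=\mathcal I\partial_0\phi,\qquad \sigma\frac{\partial}{\partial\sigma}\mathcal I\phi=\phi-\mathcal I\partial_0\phi .$$

The ratios $y_j/S_l$, $j\le l$, have bounded logarithmic derivatives. It follows that $h=\mathcal I\phi(t;S_l)$ has estimating function $\phi(t;S_l)$ and satisfies Definition 1 with $\Gamma=(S_l+1/S_l)^{2p+7}$. This $\Gamma$ is square integrable because $l>4p+14$. Taking $F=-R$, $m=l$ and $U=0$ gives (9). □

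For example, every power divergence has a criterion. A disparity whose residual adjustment function is linear on an interval, but not everywhere, has none, by the identity theorem.

We now turn to estimation in a finite-dimensional model $\{f_\theta\}$, with data from $f_{\theta_0}$. We assume the following.

**(M)** For $\theta$ in a ball around $\theta_0$, the densities are uniformly bounded and have a common support. On this support $\log f_\theta(x)$ is three times continuously differentiable in $\theta$. Its derivative of order $j=1,2,3$ has norm at most $M(x)^j$, where $M\ge1$ and $\mathbb E e^{cM(X)}<\infty$ for some $c>0$.

This covers multivariate normal models, for instance, and requires no smoothness in $x$. Let $u=\nabla_\theta\log f_\theta$ at $\theta_0$. In the expectations below, $f=f_{\theta_0}$ and $u$ are evaluated at $X\sim f_{\theta_0}$. Put
$$J=\mathbb E[w(f)uu^T],\qquad \Xi=\operatorname{Cov}\{w(f)u\}.$$

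**Theorem 2.** *Let $T_n$ be a criterion for $D$. Assume (M) and that $J$ is positive definite. Assume also that either $T_n$ is pure, or each component of $u$ is piecewise monotone in the chosen order, with finitely many pieces.*

*Then $\theta\mapsto T_n(f_\theta)$ has a consistent sequence of local minimizers. Every consistent sequence $\hat\theta_n$ of stationary points satisfies $\sqrt n(\hat\theta_n-\theta_0)\to N(0,\Omega)$ in law, where*
$$\Omega=J^{-1}\Big(\Xi+\mathbb E\big[\mathcal V(\psi(f;\cdot))\,uu^T\big]\Big)J^{-1}. \tag{12}$$

*Proof.* Evaluating (9) and its $\rho$-derivative at $\rho=1$ gives
$$\mathbb E\psi(t;E)=-U'(t),\qquad \mathbb E\sum_{j=1}^m\partial_j\psi(t;E)=\mathbb E\Big[\psi(t;E)\sum_j(E_j-1)\Big]=w(t)-U'(t). \tag{13}$$
By (M), the integral term of (2) has bounded derivatives up to order three near $\theta_0$, obtained by differentiating under the integral sign.

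*The gradient.* At $\theta_0$ we have $\nabla T_n=n^{-1}W_n\Phi_n+\mathbb E[U'(f)u]$, where
$$\Phi_n=u\,\partial_0h(f;y)+\sum_{j=1}^m[u]_j\,\partial_jh(f;y).$$
By (8), $\Phi_n$ converges in norm to $\Phi=u\,\psi(f;y)$. By (13), $\bar\Phi=-\mathbb E[U'(f)u]$ and $\mu-\nu=-w(f)u$.

For a pure criterion, the last identity in (8) gives $\bar\Phi_n=\bar\Phi$ exactly. In the other case, telescoping on each monotone piece bounds $\int|u(v+a)-u(v)|\,dv$ by integrals of $|u|$ over a bounded number of arcs of length $a$. Since $u\in L^4$, this is at most $Ka^{3/4}$. Hence $\bar\Phi_n-\bar\Phi=O(n^{-3/4})$.

In both cases Lemma 2, applied to linear combinations of the components, shows that $\sqrt n\,\nabla T_n$ is asymptotically centred normal. Its limiting covariance is the middle factor of (12).

*The Hessian.* Let $\dot u$ be the Hessian of $\log f_\theta$ at $\theta_0$. There the logarithm of the $j$th spacing in a window has gradient $[u]_j$ and Hessian $[\dot u+uu^T]_j-[u]_j[u]_j^T$. By (8) and Lemma 2, the Hessian of the sum in (2) converges in probability to
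$$\mathbb E\Big[\sum_{j=0}^m\partial_j\psi(f;E)\,uu^T+\psi(f;E)\,\dot u\Big],$$
with $E$ independent of $X$. The Hessian of the integral term is $\mathbb E[(U'+\partial_0U')(f)\,uu^T+U'(f)\dot u]$. By (13), these two matrices add up to $J$.

*The third derivatives.* Let $|\theta-\theta_0|\le\varepsilon$. For a given window, let $\Lambda$ be the largest of $e^{2\varepsilon M}$ at its base point and the averages $[e^{2\varepsilon M}]_j$.

Since $e^{-\varepsilon M}\le f_\theta/f\le e^{\varepsilon M}$, Jensen's inequality puts each ratio $Y_j(f_\theta)/Y_j(f)$ in the window between $\Lambda^{-1}$ and $\Lambda$. The derivatives of $Y_j(f_\theta)$ of order at most three, divided by $Y_j(f_\theta)$, are at most $K\Lambda^2$. By the chain rule, the third derivatives of the summand are at most $K\Gamma(Y)\Lambda^{p+6}$, where $Y$ is the window's vector of spacings under $f$.

Given $Y$, the base point is uniform. So (8) gives
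$$\mathbb E[\Lambda^{p+6}\mid Y]\le(m+1)\,\mathbb Ee^{2\varepsilon(p+6)M},$$
which is finite for small $\varepsilon$. Therefore $\sup_{|\theta-\theta_0|\le\varepsilon}|\nabla^3T_n|=O_p(1)$.

By Taylor's formula, with probability tending to one, $T_n$ is larger on the sphere $|\theta-\theta_0|=n^{-1/4}$ than at its centre. This gives a consistent local minimizer. For any consistent stationary point, $0=\nabla T_n(f_{\theta_0})+(J+o_p(1))(\hat\theta_n-\theta_0)$, which proves (12). □

The matrices $J$ and $\Xi$ depend only on the divergence and the model. The choice of criterion enters through $\mathcal V$ alone, and our main theorem minimizes it. Put
$$Q(t,\rho)=\int_1^\rho\frac{R(t,\xi)}{\xi(\xi-1)}\,d\xi .$$

**Theorem 3.** *Let $R$ be tempered and $m\ge1$.*

*(i) Every criterion of order $m$ for $D$ satisfies $\mathcal V(\psi(t;\cdot))\ge\kappa_m(t)$ for all $t$. Hence, under the assumptions of Theorem 2,*
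$$\Omega\ \succeq\ J^{-1}\Big(\Xi+\mathbb E\big[\kappa_m(f)\,uu^T\big]\Big)J^{-1}. \tag{14}$$

*(ii) For all sufficiently large $m$ there is a criterion for $D$ with $U=0$ and estimating function*
$$\psi^*=-\mathcal B_m[R+(m-1)Q](t;S_m)+(m-1)\,\mathcal B_{m-1}Q(t;S_{m-1}). \tag{15}$$
*It gives equality in (i), simultaneously in all models covered by Theorem 2. It is pure when $D$ is a disparity.*

*Proof.* (i) The term $U'(t)/\rho$ is affine in $z$. So (3), (9) and Lemma 1(a) give $\sum_{|\pi|=k}c_\pi=-a_k$ for every $k\ge2$. By Lemma 1(c),
$$\sum_{|\pi|=k}c_\pi^2=\frac{a_k^2}{N_{m,k}}+\sum_{|\pi|=k}\Big(c_\pi+\frac{a_k}{N_{m,k}}\Big)^2. \tag{16}$$
Summing over $k$ proves (i).

(ii) Since $R(t,1)=0$, the integrand defining $Q$ is tempered; near $\xi=1$ this follows from the maximum principle. Integrating along the segment from $1$ to $\rho$ shows that $Q$ is tempered.

For large $m$, apply $\mathcal I$ to each term of (15). By the proof of Theorem 1 this gives a criterion, which is pure if $R$ does not depend on $t$. By (11) the contributions of $Q$ to $\mathbb E\psi^*(t;E/\rho)$ cancel, so (9) holds.

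Since $d\rho/\{\rho(\rho-1)\}=dz/z$, the coefficient of $z^k$ in $Q$ is $a_k/k$ for $k\ge2$. Also
$$\binom{m+k-1}{k}=\frac{m+k-1}{k}N_{m,k},\qquad \binom{m+k-2}{k}=\frac{m-1}{k}N_{m,k}.$$
By Lemma 1(d), a pattern of degree $k\ge2$ and width $\omega\le m$ has coefficient
$$c_\pi=-\frac{a_k}{N_{m,k}}(m-\omega+1)+\frac{a_k}{N_{m,k}}(m-\omega)=-\frac{a_k}{N_{m,k}}$$
in $\psi^*$. The last sum in (16) therefore vanishes. □

Within this larger class of estimators, the Bregman divergences are now singled out by their variance.

**Corollary 1.** *Let $R$ be tempered and $w>0$. Under the assumptions of Theorem 2, every criterion for $D$ gives a covariance at least as large as the order-zero criterion for the tangent Bregman divergence. If $D$ is not a Bregman divergence, the inequality is strict, at every order, in the location model $N(\theta,\sigma^2)$ for all sufficiently small $\sigma$.*

*Proof.* The order-zero criterion with $\partial_0h=-w$ and $U'=w$ has covariance $J^{-1}\Xi J^{-1}$. Here $\Phi_n=\Phi$ in the proof of Theorem 2, so no monotonicity is needed.

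If $D$ is not Bregman, analyticity shows that some $a_k$, $k\ge2$, is nonzero at some $t$. By continuity it is nonzero on an interval. For small $\sigma$ the normal density takes values in this interval with positive probability, and $u\neq0$ almost surely. □

**Corollary 2.** *If $T_n$ is a criterion for $D$ whose summand depends on the spacings only through $S_m$, then*
$$\mathcal V(\psi(t;\cdot))=\sum_{k\ge2}\frac{a_k(t)^2}{N_{m,k}}\left\{1+\frac{(k-1)(m-1)}{(k+1)(m+k-1)}\right\}. \tag{17}$$
*This exceeds $\kappa_m(t)$ whenever $m\ge2$ and $\kappa_m(t)>0$. If $a_2(t)\ne0$, the ratio of $\kappa_m(t)$ to (17) tends to $3/4$ as $m\to\infty$.*

*Proof.* Counting pairs of equivalent indices according to their relative shift $j$ gives
$$\sum_{|\pi|=k}(m-\omega+1)^2=\sum_{|j|<m}\binom{m-|j|+k-1}{k}=\frac{2m+k-1}{k+1}\binom{m+k-1}{k}.$$
With Lemma 1(d), this gives (17).

For $k\ge3$ the ratio $N_{m,k}/N_{m,3}$ is nondecreasing in $m$, and $\kappa_m(t)$ is finite for some $m$. So the terms with $k\ge3$ contribute $O(m^{-2})$ to (4). They do so to (17) as well, since the factor in braces is at most two. For $k=2$ that factor tends to $4/3$. □

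For the power divergences the restriction to large $m$ can be removed.

**Theorem 4.** *Let $m\ge1$. The power divergence (5) has a criterion of order $m$ if and only if $m>2\lambda$. For every such $m$ it has a pure criterion with $\mathcal V(\psi)=\kappa_m$. Under (M), with nonsingular Fisher information $I$, the resulting covariance is $(1+\kappa_m)I^{-1}$ in every dimension $d$.*

*Proof.* If $\lambda>0$, then $a_k$ is of exact order $k^{\lambda-1}$ and $N_{m,k}$ is of exact order $k^{m-1}$. Thus $\kappa_m<\infty$ only if $m>2\lambda$. Since $\mathcal V(\psi)$ is finite for every criterion, Theorem 3(i) proves necessity.

For sufficiency, note that $R$ and $Q$ are holomorphic off the negative axis. On any closed subsector, for some $p$ and any $\varepsilon>0$,
$$|R|+|Q|\le K\big(|\rho|^{\lambda_++\varepsilon}+|\rho|^{-p}\big),\qquad |Q|\le K\big(|\rho|^{(\lambda-1)_++\varepsilon}+|\rho|^{-p}\big).$$
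Logarithmic derivatives obey the same bounds by Cauchy's estimate.

In (10), replace the line by the two rays $\arg\zeta=\pm3\pi/4$, $|\zeta|\ge1$, joined by the arc of the unit circle through $1$. Suppose $|F|\le K(|\rho|^a+|\rho|^{-p})$ with $0\le a<l$. Since $e^\zeta$ decays exponentially along the rays, $\mathcal B_lF$ and its logarithmic derivatives are $O(\sigma^{-a}+\sigma^p)$.

Identity (11) still holds. Indeed, by Fubini's theorem, the Laplace transform of $\sigma^{l-1}\mathcal B_lF/(l-1)!$ at $\rho>0$ is
$$\frac1{2\pi i}\int\frac{\xi^{-l}F(\xi)}{\rho-\xi}\,d\xi=\rho^{-l}F(\rho),$$
where the contour has been rescaled to pass between $0$ and $\rho$.

If $m>2\lambda$ and $\varepsilon$ is small, then $m>2(\lambda_++\varepsilon)$. If also $m\ge2$, then $m-1>2\{(\lambda-1)_++\varepsilon\}$. So both terms of (15) have square integrable envelopes, the second term being absent when $m=1$. As there is no dependence on $t$, we have $\sigma(\mathcal I\phi)'=\phi$, and these envelopes serve in Definition 1. The rest of the proof of Theorem 3(ii) is unchanged. Finally $J=\Xi=I$, because $w=1$. □

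For Neyman's divergence, for example, the optimal criterion is
$$\frac1{4mn}\sum_{i=1}^n\sum_{|j|<m}Y_i(f)\,Y_{i+j}(f),$$
up to a constant, and its efficiency is $m/(m+1)$. For the Hellinger distance the optimal efficiencies at $m=1,2,5$ are about $91.5\%$, $96.2\%$ and $98.6\%$. The next result shows that this estimator follows Beran's functional away from the model as well.

**Corollary 3.** *Let $T_n$ be the optimal Hellinger criterion of any order $m\ge1$. Let $\theta\mapsto f_\theta$ be $L^1$-continuous on a compact parameter set. Let the data density $g$ on $\mathbb R^d$ be positive wherever some $f_\theta$ is, and suppose that $D(g,f_\theta)$ has a unique minimizer $\theta(g)$. Then any global minimizer of $T_n(f_\theta)$ converges to $\theta(g)$ in probability.*

*Proof.* Here
$$R=2(\rho^{-1/2}-\rho^{-1}),\qquad Q=\text{const}-2\rho^{-1}+4\rho^{-1/2}-4\log(1+\rho^{-1/2}).$$
The constant cancels in (15), and we drop it before applying $\mathcal I$; this specifies the optimal criterion used here. The terms in $\rho^{-1}$ give linear terms in $h$. These add only a constant to $T_n$, since $\sum_jY_j(f)=n$.

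The other terms are $O(|\rho|^{-1/2})$ off the negative axis. They give functions of $S_m$ and $S_{m-1}$ with derivative $O(\sigma^{-1/2})$, which are therefore Hölder continuous with exponent $1/2$. By Jensen's inequality, for every sample,
$$|T_n(f)-T_n(\tilde f)|\le K\Big(\frac1n\sum_j|Y_j(f)-Y_j(\tilde f)|\Big)^{1/2}\le K\|f-\tilde f\|_1^{1/2}.$$

Each $f_\theta$ is an $L^1$ limit of densities with bounded log ratio to $g$. The proof of Lemma 3 then gives $T_n(f_\theta)-T_n(g)\to D(g,f_\theta)$ in probability. The displayed bound and compactness make this convergence uniform in $\theta$, and the claim follows. □

Lindsay (1994) measures robustness by how far $\mathcal R(\delta)$ bends away from the likelihood line $\delta$, and in particular by the curvature $\mathcal R''(0)$. Our last result limits this bending.

**Corollary 4.** *Suppose that, under the assumptions of Theorem 2, a criterion of order $m\ge1$ for a disparity gives $\Omega\preceq(1+\eta)I^{-1}$. Then $\mathcal R''(0)^2\le4m\eta$, and for every $\delta>-1/2$,*
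$$\{\mathcal R(\delta)-\delta\}^2\le\eta\,\delta^2\left[\left\{\frac{(1+\delta)^2}{1+2\delta}\right\}^m-1\right].$$
*The curvature bound is attained for every value of $\mathcal R''(0)$ in $[-2,0]$.*

*Proof.* By (14), $\kappa_m\le\eta$. With $z=\delta/(1+\delta)$ we have $\mathcal R(\delta)-\delta=(1+\delta)\sum_{k\ge2}a_kz^k$. So $\mathcal R''(0)=2a_2$, and the first claim follows from $N_{m,2}=m$. The second follows from the Cauchy–Schwarz inequality and the identity $\sum_{k\ge2}N_{m,k}z^{2k}=z^2\{(1-z^2)^{-m}-1\}$.

For attainment, mix the criterion $h=-\log y_1$ and the optimal Neyman criterion with weights $1-c$ and $c$, where $0\le c\le1$. This gives $R=z-cz^2$ and $\mathcal V(\psi)=c^2/m$. □

We close with two remarks on scope.

*Remark 2.* The lower bound concerns additive criteria of fixed order, evaluated at the model. It does not apply to kernel methods or to orders growing with $n$, which can be fully efficient. For criteria of the form (2), Corollary 4 shows that curvature $\mathcal R''(0)$ with excess variance at most $\eta$ requires at least $\mathcal R''(0)^2/(4\eta)$ spacings in each term.

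*Remark 3.* For $d>1$ the limit law of a pure criterion does not depend on the ordering, but the estimator does. The block probabilities may be costly to compute, and the approach to the limit may be slow. We claim no rate of convergence away from the model.
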